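\documentclass[12pt]{amsart}
\usepackage[scale=0.81]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\JKL}{{\rm JKL}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{theoA}{Theorem A}
\newtheorem*{lemB}{Lemma B}
\newtheorem*{assumR}{Assumption Round$_m$}
\newtheorem*{assumK}{Assumption K}

\begin{document}
\title[A short proof for joint rank and variable selection]{A short proof of the
oracle inequality for joint rank and variable selection in a finite mixture
regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit Devijver's oracle inequality for penalized maximum likelihood over a
random collection of sparse, low-rank mixtures of Gaussian regressions. We give an
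elementary and self-contained proof, with explicit constants. Rounding the
parameters at random lowers the expected log-density by an amount which is uniformly
small. This fact and a union bound replace bracketing entropy, chaining and
Bernstein's inequality.
\end{abstract}
\keywords{Finite mixture regression; Low rank estimation; Oracle inequality;
Randomized rounding; Variable selection}
\maketitle
\tableofcontents

\section{Introduction}

A finite mixture of regressions describes a response $Y_i\in\mathbb{R}^q$ through
predictors $X_i\in\mathbb{R}^p$ and a hidden class $k\in\{1,\ldots,K\}$, within which
$Y_i=\beta_kX_i+\varepsilon_i$ and $\varepsilon_i\sim\mathcal{N}_q(0,\Sigma_k)$. When
$p$ and $q$ are large, two reductions are natural: keeping only a set $J$ of
predictors, and constraining the rank $R_k$ of $\beta_k$. Bunea et al.\ \cite{Bunea}
studied their combination in the linear model.

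For mixtures, Devijver \cite[Theorem 3.1]{Dev} showed that a penalized likelihood
choice of $K$, $J$ and the ranks satisfies an oracle inequality, even when the
candidate models are chosen from the data. Her proof has two layers. The first is a
general model selection theorem, due to Massart \cite{Massart}, extended to
regression by Cohen and Le Pennec \cite{CLP} and to random collections in
\cite{DevEJS,Meynet}. It relies on maximal inequalities for localized empirical
processes and on Bernstein's inequality. The second layer constructs two-sided
Hellinger brackets for the mixtures, evaluates an entropy integral and solves a fixed
point equation. Later results for mixtures of experts \cite{Nguyen1,Nguyen2} take the
same route, and we know of no other proof.

In this article, we replace both layers by a direct argument. We round the
proportions and the variances of a mixture $t$ upwards, and we round the two factors
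of each $\beta_k$ at random and without bias. The resulting mixture $u$ lies in a
finite set of controlled size and satisfies
\[
\E\{\ln u(y|x)\}\geq \ln t(y|x)-\varepsilon\qquad\text{for all $x$ and all $y$.}
\]
This inequality is used twice. Evaluated at the data, it compares the likelihoods of
$t$ and $u$. Integrated against $t$, it shows that they are close in Hellinger
distance. A union bound over the finite sets then completes the proof.

The tools have a history. The union bound on square roots of likelihood ratios is due
to Barron and Cover \cite{BC}, and we use it in the form given by Li \cite{Li}; see
also \cite{BK,Zhang}. Its extension to continuous parameters by random discretization
goes back to Barron et al.\ \cite{BHLL}. Closest to our argument is the work of
Chatterjee and Barron \cite{CB}, who use unbiased rounding to a lattice in
well-specified Gaussian models, together with Taylor expansions of the likelihood and
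of the loss. Jensen's inequality for centered perturbations of a Gaussian mixture is
also a known device; see, e.g., \cite{GM}. Related bounds for variational posteriors
in mixtures are given in \cite{CA}. Finally, our treatment of the random collection is
an exponential moment version of the Bernstein step of \cite{DevEJS,Meynet}. What we
add is the double use of the pointwise inequality above, and a rounding of low-rank
mixtures which is economical enough to recover the penalty of \cite{Dev}. No result
from these papers is needed in the proofs.

Section~\ref{sec:2} sets out the models. Section~\ref{sec:3} states the oracle
inequality and compares its wording with that of \cite{Dev}. Section~\ref{sec:4}
applies it to the Lasso-Rank procedure. The Appendix contains the proofs.

\section{The model and the collection of models}\label{sec:2}

\subsection{Mixtures of Gaussian regressions}
The pairs $(X_1,Y_1),\ldots,(X_n,Y_n)\in[0,1]^p\times\mathbb{R}^q$ are independent,
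and $Y_i$ has conditional density $s^\star(\cdot|X_i)$. The laws of the $X_i$ are
arbitrary, so that fixed designs are included. Writing $\varphi(\cdot|\mu,\Sigma)$ for
the Gaussian density, we approximate the unknown $s^\star$ by mixtures
\begin{equation}\label{mixture}
t(y|x)=\sum_{k=1}^K\pi_k\,\varphi(y|\beta_kx,\Sigma_k),
\qquad \pi_k>0,\quad \pi_1+\cdots+\pi_K=1 .
\end{equation}

\subsection{Collection of models}
Let $\M$ be the set of triples $m=(K,J,R)$ with $K\geq1$,
$\emptyset\neq J\subset\{1,\ldots,p\}$ and $R\in\{1,\ldots,|J|\wedge q\}^K$. Fix
$A_\sigma>0$ and $0<a_\Sigma\leq A_\Sigma$. The model $S_m$, written
$S^{\mathcal B}_{(K,J,R)}$ in \cite{Dev}, consists of the mixtures \eqref{mixture} such
that, for every $k$,
\begin{itemize}
\item $\beta_k$ has rank $R_k$, its columns outside $J$ vanish, and its singular
values are less than $A_\sigma$;
\item $\Sigma_k$ is diagonal, with diagonal entries in $[a_\Sigma,A_\Sigma]$.
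\end{itemize}
As the dimension of $S_m$ we allow any number
\begin{equation}\label{dim}
D_m\geq D_m^0=\sum_{k=1}^KR_k(|J|+q-R_k).
\end{equation}
This covers both definitions found in \cite{Dev}, viz.\
$\sum_k\{R_k(p+q-R_k)+q+1\}-1$ in its Section~2.2 and the smaller $D^0_m$ in its
Appendix.

Selection takes place within a finite nonempty subset $\tilde\M$ of $\M$, which may
depend on the data in any way. All data-driven choices are assumed to be measurable.

\section{Oracle inequality}\label{sec:3}

\subsection{Kullback--Leibler, Jensen--Kullback--Leibler and Hellinger divergences}
For densities $s,t$ on $\mathbb{R}^q$ and $\rho\in(0,1)$, put
\[
\KL(s,t)=\int s\ln\frac st,\qquad
\JKL_\rho(s,t)=\frac1\rho\KL\{s,(1-\rho)s+\rho t\},\qquad
d_H^2(s,t)=\int(\sqrt s-\sqrt t)^2 .
\]
For conditional densities, put
$\KL^{\otimes_n}(s,t)=n^{-1}\sum_i\E[\KL\{s(\cdot|X_i),t(\cdot|X_i)\}]$, where $s$ and
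$t$ are held fixed in the expectation. Define $\JKL_\rho^{\otimes_n}$ and
$d_H^{2\otimes_n}$ likewise. We shall use the classical comparisons
\begin{equation}\label{compare}
(1-\rho)\,\JKL_\rho(s,t)\leq d_H^2(s,t)\leq\KL(s,t).
\end{equation}
The second follows from $\ln(s/t)\geq2(1-\sqrt{t/s})$. For the first, let
$r=(1-\rho)s+\rho t$. Then $\KL(s,r)\leq\int s(s/r-1)=\rho^2\int(s-t)^2/r$, and
$(\sqrt s+\sqrt t)^2\leq r/\{\rho(1-\rho)\}$ by the Cauchy--Schwarz inequality.

\subsection{Oracle inequality for an arbitrary random subcollection}
Let $\gamma_n(t)=-n^{-1}\sum_i\ln t(Y_i|X_i)$. Because the likelihood need not attain
its maximum on $S_m$, we also consider, for $\eta\geq0$, any $\hat m\in\tilde\M$ and
$\hat s\in S_{\hat m}$ such that
\begin{equation}\label{select}
\gamma_n(\hat s)+\pen(\hat m)\leq\gamma_n(t)+\pen(m)+\frac\eta n
\qquad\text{for all }m\in\tilde\M,\ t\in S_m .
\end{equation}
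The penalty involves the constants
$b=(A_\Sigma/a_\Sigma)\vee(A_\sigma/\sqrt{a_\Sigma})\geq1$ and $B^2=2\ln(8b)$, as well as
\[
\Lambda_m=\ln\Bigl(\frac{4epq}{\Delta_m}+\sum_{k=1}^KR_k\Bigr),\qquad
\Delta_m=1\vee\bigl[\{K(1+|J|)-q^2\}\wedge pq\bigr].
\]

\begin{theo}\label{main}
Let $\tau>0$ and $\delta_{\KL}\geq0$. Suppose that each model $S_m$, $m\in\M$, contains
a density $\bar s_m$ with
\begin{equation}\label{hyp}
\KL^{\otimes_n}(s^\star,\bar s_m)\leq\inf_{t\in S_m}\KL^{\otimes_n}(s^\star,t)
+\frac{\delta_{\KL}}n\qquad\text{and}\qquad\bar s_m\geq e^{-\tau}s^\star .
\end{equation}
Let $\kappa=25$ and suppose that, for all $m\in\M$,
\begin{equation}\label{pen}
\pen(m)\geq\kappa\,\frac{D_m}n\Bigl\{2B^2-\ln\Bigl(\frac{D_m}nB^2\wedge1\Bigr)
+(1\vee\tau)\Lambda_m\Bigr\}.
\end{equation}
\begin{itemize}
\item[a)] Given maximum likelihood estimators $\hat s_m\in S_m$, the criterion
$\gamma_n(\hat s_m)+\pen(m)$ has a minimizer $\hat m$ in $\tilde\M$.
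\item[b)] The estimator $\hat s=\hat s_{\hat m}$ satisfies, with
$C=(11+4\delta_{\KL})/(1-\rho)$,
\begin{equation}\label{oracle}
\E\{\JKL_\rho^{\otimes_n}(s^\star,\hat s)\}\leq
C\,\E\Bigl[\inf_{m\in\tilde\M}\Bigl\{\inf_{t\in S_m}\KL^{\otimes_n}(s^\star,t)
+\pen(m)\Bigr\}+\frac{1\vee\tau}n\Bigr].
\end{equation}
\item[c)] More precisely, every estimator obeying \eqref{select} satisfies
\begin{equation}\label{hell}
\E\{d_H^{2\otimes_n}(s^\star,\hat s)\}\leq
4\,\E\Bigl[\inf_{m\in\tilde\M}\Bigl\{\inf_{t\in S_m}\KL^{\otimes_n}(s^\star,t)
+\pen(m)\Bigr\}\Bigr]+\frac{11(1\vee\tau)+4\delta_{\KL}+2\eta}n .
\end{equation}
\end{itemize}
\end{theo}

Statements a) and b) form Theorem 3.1 of \cite{Dev}. Two points in its printed wording
need to be made precise.

First, the denominator $\Delta_m$ appears there without the lower bound $1$. It is then
zero or negative when $K(1+|J|)\leq q^2$, and the logarithm can be undefined. Our
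convention changes nothing when the printed denominator is positive, and the proof
works for any choice with $0<\Delta_m\leq K(1+|J|)$.

Second, the constant $C$ is called absolute in \cite{Dev}, with $\rho$ and
$\delta_{\KL}$ fixed beforehand. A dependence on $\rho$ is already stated in the general
theorem used there. The number $\delta_{\KL}$ is the slack allowed in an infimum, and
$C=15/(1-\rho)$ serves for all $\delta_{\KL}\leq1$. No proof can give a constant which is
uniform over arbitrarily large slacks, as the next result shows.

\begin{prop}\label{slack}
Let $D_m=D_m^0$. Whatever $\rho\in(0,1)$, $\kappa>0$, $C>0$ and the positive function $B$
of $(A_\sigma,A_\Sigma,a_\Sigma)$, there is an instance in which \eqref{hyp} holds for
some $\tau$ and $\delta_{\KL}$, \eqref{pen} holds, and \eqref{oracle} fails for every
estimator obeying \eqref{select} with $\eta\leq1$.
\end{prop}

\section{Lasso-Rank procedure}\label{sec:4}

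The Lasso-Rank procedure \cite[Section 4]{Dev} reads candidate sets $J$ off the
regularization path of a Group-Lasso, refits each candidate under rank constraints,
and compares the fits by penalized likelihood. Its first step only determines
$\tilde\M$, on which we made no assumption. Hence Theorem~\ref{main} applies under
\eqref{hyp} and \eqref{pen}.

The proof also justifies a smaller penalty. Part C of the Appendix shows that it is
enough to have
\[
n\,\pen(m)\geq D_m\Bigl\{10B^2+8\ln q-8\ln\Bigl(\frac{D_m}nB^2\wedge1\Bigr)\Bigr\}
+3(1\vee\tau)\Bigl\{|J|\ln\frac{2ep}{|J|}+(\ln3)\sum_{k=1}^KR_k\Bigr\},
\]
in which neither $\tau$ nor $\ln p$ multiplies the full dimension.

\section*{Appendix}

Part A proves an oracle inequality under two assumptions, which are checked in Parts B
and C. These three parts are the whole proof of Theorem~\ref{main}. Part D, which they
do not use, proves Proposition~\ref{slack}.

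\bigskip\noindent
\textbf{A. A general oracle inequality for models that can be rounded}

\medskip
In this part, $(S_m)_{m\in\M}$ is any countable family of sets of positive conditional
densities, and $\theta=1\vee\tau$.

\begin{assumR}
There are a number $\varepsilon_m\geq0$ and a finite set $T_m$ of positive conditional
densities such that each $t\in S_m$ admits a probability $Q_t$ on $T_m$ with
\begin{equation}\label{round}
\sum_{u\in T_m}Q_t(u)\ln\frac{t(y|x)}{u(y|x)}\leq\varepsilon_m
\qquad\text{for all }(x,y)\in[0,1]^p\times\mathbb{R}^q.
\end{equation}
\end{assumR}

\begin{assumK}
The weights $w_m\geq0$ satisfy $\sum_{m\in\M}e^{-w_m}\leq1$.
\end{assumK}

\begin{theoA}
Suppose that Assumption K holds and that, for every $m\in\M$, Assumption Round$_m$ and
\eqref{hyp} hold and
\begin{equation}\label{penA}
n\,\pen(m)\geq2n\varepsilon_m+2\ln|T_m|+3\theta w_m .
\end{equation}
Then \eqref{select} implies \eqref{hell}.
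\end{theoA}

\begin{proof}
Write $L(t)=\sum_i\ln\{s^\star(Y_i|X_i)/t(Y_i|X_i)\}$ and $H=n\,d_H^{2\otimes_n}$.

\medskip\noindent
\textit{Step 1: Two exponential moments.} For fixed $u$ and $m$, the variables
\[
F(u)=\exp\Bigl\{\frac{H(s^\star,u)-L(u)}2\Bigr\},\qquad
G_m=\exp\Bigl\{\frac{L(\bar s_m)-2n\KL^{\otimes_n}(s^\star,\bar s_m)}{3\theta}\Bigr\}
\]
have expectation at most $1$. For $F(u)$, this follows from independence, the identity
$\int\sqrt{s^\star u}=1-d_H^2(s^\star,u)/2$, and $1-z\leq e^{-z}$. For $G_m$, put
$\lambda=1/(3\theta)$. We have
\begin{equation}\label{elem}
e^{\lambda z}\leq1+2\lambda z+\lambda(e^{-z}-1)\qquad\text{for all }z\leq\theta .
\end{equation}
Indeed, the right side minus the left side vanishes at $0$ and has derivative
$\lambda g$, where $g(z)=2-e^{-z}-e^{\lambda z}$. As $g$ is concave, $g(0)=0$ and
$g(\theta)\geq2-e^{-1}-e^{1/3}>0$, we have $g\leq0$ on $(-\infty,0]$ and $g\geq0$ on
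$[0,\theta]$. Now the $i$th term $Z_i$ of $L(\bar s_m)$ satisfies $Z_i\leq\theta$ and
$\E(e^{-Z_i})\leq1$. Thus \eqref{elem} gives
$\E(e^{\lambda Z_i})\leq\exp\{2\lambda\E(Z_i)\}$, and we multiply over $i$.

\medskip\noindent
\textit{Step 2: A union bound.} Let
\[
W=\ln\Bigl[1+\sum_{m\in\M}e^{-w_m}\Bigl\{G_m+\frac1{|T_m|}\sum_{u\in T_m}F(u)\Bigr\}\Bigr].
\]
Then $W\geq0$, and $\E(W)\leq\ln3$ by Jensen's inequality. Each term of the sum is at
most $e^W$. Hence, simultaneously for all $m\in\M$ and $u\in T_m$,
\begin{align}
H(s^\star,u)&\leq L(u)+2(\ln|T_m|+w_m+W),\label{low}\\
L(\bar s_m)&\leq2n\KL^{\otimes_n}(s^\star,\bar s_m)+3\theta(w_m+W).\label{up}
\end{align}

\medskip\noindent
\textit{Step 3: From $T_m$ to $S_m$.} Let $t\in S_m$. Summing \eqref{round} over the
observations gives $\sum_uQ_t(u)L(u)\leq L(t)+n\varepsilon_m$. Integrating \eqref{round}
against $t(y|x)\,dy$ and using \eqref{compare} gives
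$\sum_uQ_t(u)H(t,u)\leq n\varepsilon_m$. We average the inequality
$H(s^\star,t)/2\leq H(s^\star,u)+H(t,u)$ with respect to $Q_t$. By \eqref{low} and
\eqref{penA},
\[
\tfrac12H(s^\star,t)\leq L(t)+n\,\pen(m)+2W\qquad\text{for all }m\in\M,\ t\in S_m .
\]
Apply this to $(\hat m,\hat s)$. For every $m\in\tilde\M$, we deduce from
\eqref{select}, and then from \eqref{up} and \eqref{penA}, that
\begin{align*}
\tfrac12H(s^\star,\hat s)&\leq L(\bar s_m)+n\,\pen(m)+\eta+2W\\
&\leq2n\{\KL^{\otimes_n}(s^\star,\bar s_m)+\pen(m)\}+\eta+5\theta W .
\end{align*}
Use \eqref{hyp}, minimize over $m\in\tilde\M$, multiply by $2/n$ and take expectations.
Since $10\ln3<11$, this is \eqref{hell}.
\end{proof}

\bigskip\noindent
\textbf{B. Assumption Round$_m$}

\begin{lemB}
For every $\varepsilon\in(0,1]$, the model $S_m$ of Section~\ref{sec:2} satisfies
Assumption Round$_m$ with $\varepsilon_m=\varepsilon$ and
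$\ln|T_m|\leq4D_m\{B^2+\ln(q/\varepsilon)\}$.
\end{lemB}

\begin{proof}
Dividing $y$ by $\sqrt{a_\Sigma}$ leaves ratios of densities unchanged. We may therefore
assume that the variances $v_{kz}=[\Sigma_k]_{z,z}$ lie in $[1,b]$ and that the singular
values are at most $b$. Put $j=|J|$ and discard the coordinates of $x$ outside $J$, so
that $\|x\|^2\leq j$. Let
\[
N=3bq/\varepsilon,\qquad h=1/(N\sqrt j).
\]

\medskip\noindent
\textit{Step 1: Rounding.} Fix $t\in S_m$. By the singular value decomposition,
$\beta_k=U_kV_k$, where $U_k\in\mathbb{R}^{q\times R_k}$ has orthonormal columns and
$V_k\in\mathbb{R}^{R_k\times j}$ has operator norm at most $b$. Independently for each
entry of $U_k$ and $V_k$, choose one of the two neighboring points of $h\mathbb{Z}$, with
the probabilities that preserve the mean. This gives matrices $U'_k$ and $V'_k$ whose
entries have variance at most $h^2$. Let $u$ be the random mixture with parameters
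\[
\pi'_k=\frac{\lceil NK\pi_k\rceil}{\sum_l\lceil NK\pi_l\rceil}\geq\frac{\pi_k}{1+1/N},
\qquad v'_{kz}=\frac{\lceil Nv_{kz}\rceil}N,\qquad\beta'_k=U'_kV'_k .
\]
Let $Q_t$ be its law, and let $T_m$ be the set of all its possible values as $t$ ranges
over $S_m$. In this proof, $\E$ refers to the rounding only.

\medskip\noindent
\textit{Step 2: Loss in log-density.} Fix $x$, $y$ and a component, whose index we omit.
We have $\E(\beta'x)=\beta x$, and the two terms of
$\beta'x-\beta x=U(V'-V)x+(U'-U)V'x$ are uncorrelated. Moreover,
$\E\|(V'-V)x\|^2\leq Rh^2j\leq q/N^2\leq1$, whence $\E\|V'x\|^2\leq b^2j+1$. Therefore
\[
\E\|\beta'x-\beta x\|^2\leq q/N^2+qh^2(b^2j+1)\leq3qb^2/N^2 .
\]
Since $1\leq v_z\leq v'_z\leq v_z+1/N$, we obtain
\begin{align*}
\E\ln\frac{\pi\,\varphi(y|\beta x,\Sigma)}{\pi'\varphi(y|\beta'x,\Sigma')}
&\leq\frac1N+\frac q{2N}
+\sum_{z=1}^q\frac{\E(y-\beta'x)_z^2-(y-\beta x)_z^2}{2v_z}\\
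&\leq\frac1N+\frac q{2N}+\frac{3qb^2}{2N^2}\leq\varepsilon .
\end{align*}
Here $y$ has disappeared because the $z$th numerator is the variance of $(\beta'x)_z$.
The map $(a_k)\mapsto\ln\sum_ke^{a_k}$ is convex and increasing, so Jensen's inequality
gives
\[
\E\ln u(y|x)\geq\ln\sum_{k=1}^K\exp\bigl[\E\ln\{\pi'_k\varphi(y|\beta'_kx,\Sigma'_k)\}\bigr]
\geq\ln t(y|x)-\varepsilon .
\]
This is \eqref{round}.

\medskip\noindent
\textit{Step 3: Counting.} The mixture $u$ is determined by
$\nu=\sum_k\{R_k(j+q)+q+1\}$ integers, obtained by rounding the numbers $NK\pi_k$ and
$Nv_{kz}$ and the entries of $U_k/h$ and $V_k/h$. The columns of $U_k$ have $\ell_1$-norm
at most $\sqrt q$, and the rows of $V_k$ have $\ell_1$-norm at most $b\sqrt j$. Before
rounding, the absolute values of these $\nu$ numbers thus add up to at most
\[
N\sum_{k=1}^K\{1+qb+R_k(\sqrt{jq}+bj)\}\leq2Nb\nu ,
\]
and after rounding to at most $3Nb\nu$. As
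$\sum_{l\in\mathbb{Z}}e^{-|l|/c}\leq1+2c$ for $c>0$, it follows that
\[
|T_m|\leq\sum_{\ell\in\mathbb{Z}^\nu}\exp\Bigl(\nu-\frac{\|\ell\|_1}{3Nb}\Bigr)
\leq\{e(1+6Nb)\}^\nu\leq(20Nb)^\nu\leq(e^{B^2}q/\varepsilon)^\nu .
\]
Finally, $1\leq R_k\leq j\wedge q$ implies that both $R_k(j+q)$ and $q+1$ are at most
$2R_k(j+q-R_k)$. Hence $\nu\leq4D_m$.
\end{proof}

\bigskip\noindent
\textbf{C. Assumption K and proof of Theorem~\ref{main}}

\medskip
For $m=(K,J,R)$ and $j=|J|$, let $w_m=j\ln(2ep/j)+(\ln3)\sum_kR_k$. Since
$\binom pj\leq(ep/j)^j$,
\[
\sum_{m\in\M}e^{-w_m}\leq\sum_{j\geq1}2^{-j}\sum_{K\geq1}\Bigl(\sum_{r\geq1}3^{-r}\Bigr)^K=1 .
\]
Next, $\Delta_m\leq2Kj$ and $\sum_kR_k\geq K$, so that
\[
\Lambda_m\geq\ln\Bigl(\frac{2epq}{Kj}+K\Bigr)\geq\frac12\ln\frac{8epq}j .
\]
Thus $\ln q\leq2\Lambda_m$, $\ln(2ep/j)\leq2\Lambda_m$ and $\ln3\leq\Lambda_m$. As $j$ and
$\sum_kR_k$ are both at most $D_m$, we get $w_m\leq3D_m\Lambda_m$. Lemma B with
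$\varepsilon_m=(D_mB^2/n)\wedge1$ now yields
\begin{align*}
2n\varepsilon_m+2\ln|T_m|+3\theta w_m
&\leq D_m(10B^2+8\ln q-8\ln\varepsilon_m)+3\theta w_m\\
&\leq D_m(10B^2-8\ln\varepsilon_m+25\,\theta\Lambda_m).
\end{align*}
Hence \eqref{pen} implies \eqref{penA}, and Theorem A gives c). Statement a) holds
because $\tilde\M$ is finite. The resulting estimator obeys \eqref{select} with $\eta=0$,
so b) follows from c) and \eqref{compare}. \qed

\bigskip\noindent
\textbf{D. The role of $\delta_{\KL}$: proof of Proposition~\ref{slack}}

\medskip
We choose first $\omega>0$ small, then $M$ large, then $n$ large. The symbol $o(1)$ refers
to $M\to\infty$, and we identify densities with the measures they define.

\medskip\noindent
\textit{Step 1: The instance.} Let $q=1$, $a_\Sigma=1$, $A_\Sigma=M^2$, $A_\sigma=2M$ and,
for all $x$,
\[
s^\star(\cdot|x)=(1-\omega)\varphi(\cdot|0,1)+\omega\varphi(\cdot|M,1).
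\]
Put $\alpha=\sqrt\omega/M^2$ and pick an interval $\mathcal A\subset[M,M+1]$ with
$s^\star(\mathcal A)=\alpha$. The design has one predictor for each
$I\subset\{1,\ldots,n\}$ with $|I|\leq2\alpha n$, equal to $0$ for $i\in I$ and to $1$
otherwise. Thus $\ln p\leq2\alpha n\ln\{e/(2\alpha)\}$. Let
$\hat I=\{i:Y_i\in\mathcal A\}$ if this set has at most $2\alpha n$ elements, which
happens with probability tending to $1$, and let $\hat I=\emptyset$ otherwise. The
collection $\tilde\M$ consists of the single model $(2,\{\hat I\},(1,1))$.

Every model contains a density $\varphi(y|\beta x,M^2)$ with $|\beta x|\leq1$, and this
density is at least $s^\star/(eM)$ when $M\geq3$. So \eqref{hyp} holds with
$\tau=1+\ln M$ and $\delta_{\KL}=n\tau$. Take equality in \eqref{pen}. As $n\to\infty$,
the penalty of our model has upper limit at most
$4\kappa\tau\alpha\ln\{e/(2\alpha)\}=o(1)$. The closure of the model contains the mixture
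with proportions $(1-\omega,\omega)$, slopes $(0,M)$ and unit variances. By convexity of
$\KL$, the bias term is therefore at most $\alpha\omega M^2=\omega^{3/2}$. The right side
of \eqref{oracle} is thus eventually at most $2C\omega^{3/2}$.

\medskip\noindent
\textit{Step 2: The estimator has a large variance.} For $t$ in the model, let $t_0$ and
$t_1$ be its densities at the predictor values $0$ and $1$. The parameters range over a
bounded set, on whose closure $\ln t_0(y)$ and $\ln t_1(y)$ are continuous and dominated
by a multiple of $1+y^2$. By the uniform law of large numbers, $L(t)/n$ converges in
probability, uniformly in the parameters, to
\[
\Gamma(t)=\int_{\mathcal A^c}s^\star\ln\frac{s^\star}{t_1}
+\int_{\mathcal A}s^\star\ln\frac{s^\star}{t_0}
=\KL(s^\star,t_1)+\int_{\mathcal A}s^\star\ln\frac{t_1}{t_0}.
\]
Suppose that both variances are at most $v=\omega^{-1/4}$. On $\mathcal A$ we have
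$t_0\leq e^{-M^2/(2v)}$ and $s^\star\geq\omega/5$, while the integral over $\mathcal A^c$
is at least $-\alpha$. Hence $\Gamma(t)\geq\omega^{3/4}/2-o(1)$. In contrast, for
proportions $(1-\omega,\omega)$, slopes $(0,M)$ and variances $(1,\omega^{-1/2})$, the
second expression gives $\Gamma(t)\leq(\omega/4)\ln(1/\omega)+\omega/2+o(1)$, which is
smaller. So, with probability tending to $1$, one component of $\hat s$ has variance
larger than $v$. Call it the wide component.

\medskip\noindent
\textit{Step 3: Its loss.} On this event, $d_H^2(s^\star,\hat s_1)\geq\omega/8$. If not,
we would have $|s^\star(\mathcal E)^{1/2}-\hat s_1(\mathcal E)^{1/2}|<(\omega/8)^{1/2}$ for
every Borel set $\mathcal E$. The set $\{|y|>\sqrt v/2\}$ has $s^\star$-mass at most
$2\omega$, hence $\hat s_1$-mass at most $4\omega$. The wide component gives it mass at
least $1/2$, so its proportion is at most $8\omega$. The other component must then give
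mass at least $1/2$ to $[-1,1]$, and consequently mass $o(1)$ to
$\mathcal E=[M-1,M+1]$. Thus
$\hat s_1(\mathcal E)\leq8\omega/\sqrt v+o(1)\leq\omega/8$, whereas
$s^\star(\mathcal E)\geq\omega/2$. This is a contradiction.

Finally, $r=(1-\rho)s+\rho t$ satisfies $|\sqrt r-\sqrt s|\geq\rho|\sqrt t-\sqrt s|/2$, so
$\JKL_\rho\geq\rho\,d_H^2/4$ by \eqref{compare}. Since the predictor equals $1$ for a
fraction at least $1-2\alpha$ of the sample, the left side of \eqref{oracle} is
eventually at least $\rho\omega/40$. This exceeds $2C\omega^{3/2}$ for small $\omega$.
\qed

\end{document}
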